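\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem*{main}{Main Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Reconstruction Threshold on an Infinite Tree for $4\times4$-state Models with Unequal Base Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction problem asks whether the states far down a tree retain information about the root. For the F81 model of DNA evolution with base frequencies $(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2)$, Liu and Ning proved that the Kesten-Stigum bound $d\lambda^2=1$ is not sharp when $\theta(1-\theta)<1/6$. We determine how far the true threshold $\lambda_+$ is from this bound. Uniformly in $d\ge2$ and $\theta\in(0,1)$, the gap $1-d\lambda_+^2$ is of order $(2\theta-1)^4$, and
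\[
1-d\lambda_+^2=\frac{100(d-1)}{3(7d+36\sqrt d+7)}\,(2\theta-1)^4+O(|2\theta-1|^5).
\]
We prove the corresponding formula for arbitrary base frequencies, show that a small bias makes the transition discontinuous, and compute the jump. We also locate the phase boundary among all reversible channels near the Jukes-Cantor channel. For degrees below an absolute constant, the non-reconstruction side uses a recent theorem on the symmetric four-state Potts model.

\medskip\noindent\textbf{Keywords} Kesten-Stigum bound $\cdot$ DNA substitution models $\cdot$ Distributional recursion $\cdot$ Discontinuous phase transition

\noindent\textbf{Mathematics Subject Classification} 60K35 $\cdot$ 82B26 $\cdot$ 92D15
\end{abstract}

\section{Introduction}

\subsection{Broadcasting and the reconstruction problem}

Let $\mathbb T$ be the infinite tree with root $\rho$ in which every vertex has $d\ge2$ children. Let $\M$ be a transition matrix on a finite alphabet $\mathcal C$, with a strictly positive stationary distribution $\pi$. Draw $\sigma_\rho$ from $\pi$, and let each child of a vertex in state $i$ take state $j$ with probability $M_{ij}$, independently. We write $\sigma(n)$ for the states at depth $n$, and $\sigma^i(n)$ for this configuration given $\sigma_\rho=i$.

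\begin{definition}
The model is \textbf{reconstructible} if there are $i,j\in\mathcal C$ for which the total variation distance $d_{TV}(\sigma^i(n),\sigma^j(n))$ does not tend to zero. Otherwise it is \textbf{non-reconstructible}.
\end{definition}

\subsection{Existing results}

Let $\lambda$ be the eigenvalue of $\M$ of second largest modulus. The model is reconstructible when $d|\lambda|^2>1$ \citep{KS,MP}. This Kesten-Stigum bound is sharp for symmetric and nearly symmetric binary channels \citep{BRZ,BCMR}, but not in general \citep{M01}. For binary channels it fails to be sharp when $\pi_1\pi_2<1/6$ \citep{LNa}.

For the $q$-state Potts model, following predictions of \citet{MM}, \citet{Sly} proved sharpness for $q=3$ and large $d$, and non-sharpness for $q\ge5$. The case $q=4$ is marginal. \citet{RSZ} analysed it by non-rigorous moment expansions. \citet{MSS} proved sharpness for large $d$, and non-sharpness for the antiferromagnet at small $d$. Two recent preprints cover all degrees, for $q=3$ \citep{OAa} and for the ferromagnet with $q=4$ \citep{OAb}. We shall use the second result, whose proof is computer assisted.

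\begin{thmA}[\citealp{OAb}]
For every $d\ge2$ and $0\le\lambda\le d^{-1/2}$, the four-state channel $M_{ij}=\lambda\mathbf 1_{i=j}+(1-\lambda)/4$ is non-reconstructible.
\end{thmA}

In phylogenetics this is the Jukes-Cantor channel. Its extension to unequal base frequencies is the F81 channel of \citet{F81},
\begin{equation}\label{F81}
M_{ij}=\lambda\mathbf 1_{i=j}+(1-\lambda)\pi_j,\qquad i,j\in\{1,2,3,4\},\qquad -\frac{\pi_{\min}}{1-\pi_{\min}}\le\lambda<1 .
\end{equation}
For $\pi=(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2)$, the main theorem of \citet{LN} states that the Kesten-Stigum bound is not sharp, for every $d$, if $|\theta-\frac12|>\sqrt3/6$. Merging three states and applying the binary result extends this to $\pi_{\min}<(3-\sqrt3)/6$. Neither argument reaches nearly uniform frequencies, and neither locates the threshold.

\subsection{Motivation and the Main Theorem}

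Our aim is to locate the threshold at each fixed degree. We measure the bias of $\pi$ and the information at depth $n$ by
\[
\chi=\sum_{i=1}^4\frac{(\pi_i-\frac14)^2}{\pi_i}=\frac1{16}\sum_{i=1}^4\frac1{\pi_i}-1,
\qquad
x_n=\frac13\sum_{i=1}^4\frac{\E\big(\mathbf P(\sigma_\rho=i\mid\sigma(n))-\pi_i\big)^2}{\pi_i}.
\]
The limit $x_\infty$ exists, and it is positive exactly when the model is reconstructible. For the channel \eqref{F81}, reconstructibility is monotone in $|\lambda|$ on each side of zero. Let $\lambda_+$ be the infimum of the positive reconstructible values of $\lambda$, and $\lambda_-$ the supremum of the negative ones. Put
\[
D_d^\pm=7d\pm36\sqrt d+7,\qquad K_d^\pm=\frac{100(d-1)}{3D_d^\pm}.
\]

\begin{main}
There are absolute constants $c,C,\chi_0>0$ and $d_0\ge25$ such that the following hold for the channel \eqref{F81}, for every $d\ge2$ and every $\pi$.
\begin{enumerate}[(a)]
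\item If $\pi$ is not uniform, the model is reconstructible whenever $d\lambda^2\ge1-c\min\{\chi,1\}^2$, for either sign of $\lambda$.
\item $\big|1-d\lambda_+^2-K_d^+\chi^2\big|\le C\chi^{5/2}$.
\item If $0<\chi\le\chi_0$, the model is reconstructible at $\lambda=\lambda_+$, and there
\[
\Big|x_\infty-\frac{10d}{D_d^+}\,\chi\Big|\le C\chi^{5/4}.
\]
\end{enumerate}
If $d\ge d_0$ and $\chi\le\chi_0$, then (b) and (c) also hold with $\lambda_-,K_d^-,D_d^-$ in place of $\lambda_+,K_d^+,D_d^+$.
\end{main}

In the model of \citet{LN} we have $\chi=(2\theta-1)^2/(4\theta(1-\theta))$. This gives the formula in the abstract, together with
\[
c(2\theta-1)^4\le1-d\lambda_+^2\le C'(2\theta-1)^4\qquad\text{for all }\theta\in(0,1),\ d\ge2,
\]
where $C'$ is absolute.

Part (b) is a special case of a result on the general time-reversible model.

\begin{theorem}\label{thm:rev}
There are absolute constants $\delta,C>0$ and $d_0\ge25$ with the following property. Let $\M$ be a reversible four-state channel whose nontrivial eigenvalues $\lambda_1,\lambda_2,\lambda_3$ satisfy $d\lambda_k^2\le1$. Suppose that they are all positive, or that they are all negative and $d\ge d_0$. Let $K$ be $K_d^+$ or $K_d^-$ accordingly, put
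\[
g=1-\frac d3(\lambda_1^2+\lambda_2^2+\lambda_3^2),
\]
and assume $\chi,g\le\delta$.
\begin{enumerate}[(a)]
\item If $\chi>0$ and $g\le K\chi^2-C\chi^{5/2}$, the model is reconstructible.
\item If $g\ge K\chi^2+C\chi^{5/2}$, the model is non-reconstructible.
\end{enumerate}
\end{theorem}

So unequal frequencies favour reconstruction below the Kesten-Stigum bound, while unequal eigenvalues work against it. The model of \citet{T92} shows both effects. It has $\pi_A=\pi_T=\theta/2$ and $\pi_G=\pi_C=(1-\theta)/2$. A substitution to $j$ has rate $\kappa\pi_j$ if it is a transition ($A\leftrightarrow G$, $C\leftrightarrow T$), and rate $\pi_j$ otherwise. The channel is this chain run for time $v$, and $\kappa=1$ gives the model of \citet{LN}.

\begin{corollary}\label{cor:T92}
Fix $d\ge2$ and $\zeta\in(0,1)$, and put $\Lambda=K_d^+(2\theta-1)^4/\log d$. Let $(\theta,\kappa)$ be sufficiently close to $(\frac12,1)$. If $-(6-\zeta)\Lambda<\kappa-1<(3-\zeta)\Lambda$, the Kesten-Stigum bound is not sharp. If $\kappa-1\le-(6+\zeta)\Lambda$ or $\kappa-1\ge(3+\zeta)\Lambda$, the model is reconstructible exactly when $d\lambda^2>1$.
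\end{corollary}

Theorem A is used once, in Lemma \ref{lem:small}, and only for $d<d_0$. Part (a) of the Main Theorem, the lower bound on the gap in (b), Theorem \ref{thm:rev}(a), and all statements for $d\ge d_0$ are independent of it.

Taking $\chi=0$ in Theorem \ref{thm:rev}(b) gives non-reconstruction for all symmetric channels in its range. Some of these meet the hypotheses of the non-tightness theorem stated in the preprint \citet{LNb}, and for them our conclusion is the opposite one. In the recursion displayed there, the square of the dominant mode enters its own equation with a negative sign, which is consistent with our result.

\subsection{Proof sketch}

We expand the recursion for the posterior of the root in its moments, in the tradition of \citet{CCST}, \citet{Sly} and \citet{MSS}. Without symmetry, the second moment is a $3\times3$ matrix $x(I+B)$ with $\tr B=0$. Near the Jukes-Cantor channel the recursion drives $B$ to an explicit matrix $B_*$ of size $\sqrt\chi$. This small anisotropy supplies three fifths of the quadratic term in the resulting scalar dynamics,
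\[
x\longmapsto x\big(1-g+a\chi x-hx^2+\cdots\big),\qquad a=\frac{20(d-1)}{3d},\quad h=\frac{(d-1)D_d^\pm}{3d^2}.
\]
To leading order, a positive fixed point exists when $g\le a^2\chi^2/(4h)=K_d^\pm\chi^2$.

The coefficient $h$ belongs to the symmetric model and was found by \citet{RSZ} and \citet{MSS}; the larger root of $D_d^-=0$ is their critical degree $24.408\ldots$. Formal moment expansions for general channels, and their use to predict the order of a transition, also appear in \citet{RSZ}. What we add is the analysis of the coupled system near the uniform distribution, with errors controlled uniformly in $d$.

For non-reconstruction, we show that the limiting posterior is a small fixed point and that it must satisfy the scalar equation. For reconstruction, we build families of posterior laws that the recursion preserves up to a loss of information.

\subsection{Organization of the paper}

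Section \ref{sec:prep} fixes notation and studies the quadratic term. Section \ref{sec:rec} derives the recursions. Section \ref{sec:conc} analyses the limiting posterior. Section \ref{sec:proof} constructs the invariant families and completes the proofs.

\section{Preparation}\label{sec:prep}

\subsection{Notations}

For functions on $\mathcal C$ write $\pi(u)=\sum_i\pi_iu(i)$, $\langle u,y\rangle=\pi(uy)$ and $|u|^2=\langle u,u\rangle$. Put
\[
V=\{u:\pi(u)=0\},\qquad \Delta=\{u\in V:1+u\ge0\},\qquad u\circ y=uy-\langle u,y\rangle .
\]
The map $(\M u)(i)=\sum_jM_{ij}u(j)$ preserves $V$ and the simplex $\Delta$. A \emph{signal} is a random element of $\Delta$ with mean zero, considered up to equality in law. The main example is
\[
X_n(i)=\mathbf P(\sigma_\rho=i\mid\sigma(n))/\pi_i-1 .
\]
For a signal $X$ define
\[
m_k(X)=\E|X|^k,\qquad \Sigma(X)=\E X^{\otimes2},\qquad \Xi(X)=\E X^{\otimes3},\qquad \alpha(X)=\E\,\pi(X^3).
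\]
Thus $x_n=m_2(X_n)/3$. Matrices and tensors carry the Euclidean inner product and norm.

Sections \ref{sec:equiv} and \ref{sec:dist} apply to any channel on a finite alphabet. Elsewhere in Sections \ref{sec:prep}--\ref{sec:conc} we assume that
\begin{equation}\label{standing}
|\mathcal C|=4,\qquad \pi_{\min}\ge\tfrac1{10},\qquad \M|_V=\ell S,\qquad \ell=\pm d^{-1/2},\qquad S=S^*,\qquad 0\le S\le I .
\end{equation}
The channels of Theorem \ref{thm:rev} have this form when $\delta$ is small. Under \eqref{standing}, $|u|\le3$ on $\Delta$, $g=1-\frac13\tr S^2$, and $S=I+O(g)$. \emph{All constants in $O(\cdot)$ are absolute; in particular they do not depend on $d$.}

Let $D=7d+7+36d\ell$, which is $D_d^\pm$, and put
\[
\eps=\sqrt\chi,\quad b=\frac{d-1}{2d},\quad a=\frac{40b}3,\quad h=\frac{2bD}{3d},\quad t_*=\frac a{2h}=\frac{10d}D,\quad K=\frac{a^2}{4h}=K_d^\pm .
\]
We always have $\frac14\le b<\frac12$ and $|D|\le36d$. If $\ell>0$ or $d\ge25$, then $D\ge2d/25$. In that case $t_*\in[\frac14,125]$, and $h$ and $K$ lie between positive absolute constants.

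\subsection{Preliminary analyses}

Apply the Gram-Schmidt process in $L^2(\pi)$ to
\[
(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).
\]
The last three outputs form an orthonormal basis $e_1,e_2,e_3$ of $V$, in which we write all matrices. The basis depends smoothly on $\pi$, and $|\pi_i-\frac14|\le\eps$. Hence $\Gamma_{ijk}=\pi(e_ie_je_k)$ satisfies
\begin{equation}\label{Gamma}
\Gamma_{ijk}=\mathbf 1\{i,j,k\text{ are distinct}\}+O(\eps).
\end{equation}
For symmetric matrices $A,A'$ define
\[
Q(A,A')_{ij}=\sum_{k,l,m,n}\Gamma_{ikm}\Gamma_{jln}A_{kl}A'_{mn}-(AA'+A'A)_{ij}.
\]
Since $\Gamma$ is a symmetric tensor, $\langle Q(A,A'),A''\rangle$ is symmetric in its three arguments.

Let $\tau(i)=1/\pi_i-4$, so that $\tau\in V$ and $|\tau|^2=16\chi$. Let $B_*$ have zero diagonal and entries $(B_*)_{ij}=\frac12\langle\tau,e_k\rangle$ for $\{i,j,k\}=\{1,2,3\}$. Then $|B_*|^2=8\chi$. Let $H$ be the operator on traceless symmetric matrices that triples the diagonal entries and keeps the others.

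\begin{lemma}\label{lem:alg}
We have $\tr Q(I,I)=16\chi$ and $Q(I,I)=2B_*+O(\eps^2)$. Let $B$ be symmetric and traceless, and put $q(B)=\tr Q(I+B,I+B)$. Then:
\begin{enumerate}[(a)]
\item $Q(I+B,I+B)=-2H(B-B_*)+O(\eps^2+|B|^2)$.
\item $q(B)\le O(\eps^2)-\frac12|B|^2$, if $\eps$ is below an absolute constant.
\item $q(B)=40\chi+O(\eps^3+\eps|B-B_*|)$, if $|B-B_*|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_ke_k(i)e_k(j)=\mathbf 1_{i=j}/\pi_i-1$, for $u\in V$ we get
\[
\langle u,Q(I,I)u\rangle=\sum_{i,j}\pi_i\pi_ju(i)u(j)\Big(\frac{\mathbf 1_{i=j}}{\pi_i}-1\Big)^2-2|u|^2=\sum_iu(i)^2-4|u|^2=\pi(\tau u^2).
\]
As $\sum_ke_k^2=\tau+3$, the trace is $|\tau|^2$. The entries are $\sum_k\Gamma_{ijk}\langle\tau,e_k\rangle$, and \eqref{Gamma} gives the second claim.

For uniform $\pi$ we compute
\[
Q(I,B)_{11}=B_{22}+B_{33}-2B_{11}=-3B_{11},\qquad Q(I,B)_{12}=B_{21}-2B_{12}=-B_{12},
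\]
and likewise for the other entries. So in general $Q(I,B)=-HB+O(\eps|B|)$. Bilinearity and $HB_*=B_*$ give (a). By the symmetry of the trilinear form,
\begin{align*}
q(B)&=\tr Q(I,I)+2\langle Q(I,I),B\rangle+\langle Q(I,B),B\rangle\\
&=16\chi+4\langle B_*,B\rangle-\langle HB,B\rangle+O(\eps^2|B|+\eps|B|^2).
\end{align*}
Now (b) follows from $\langle HB,B\rangle\ge|B|^2$, and (c) from $16\chi+3|B_*|^2=40\chi$.
\end{proof}

\subsection{An equivalent condition for non-reconstruction}\label{sec:equiv}

\begin{lemma}\label{lem:equiv}
The signals $X_n$ converge almost surely to a signal $X_\infty$, and $m_2(X_n)$ decreases to $m_2(X_\infty)$. The model is non-reconstructible if and only if $m_2(X_\infty)=0$.
\end{lemma}

\begin{proof}
By the Markov property, $X_n$ does not change if we also condition on all deeper levels. So $(X_n)$ is a bounded backward martingale. Bayes' formula gives
\[
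d_{TV}(\sigma^i(n),\sigma^j(n))=\tfrac12\E|X_n(i)-X_n(j)|,
\]
and the only constant function in $V$ is zero.
\end{proof}

\section{Recursive formulas}\label{sec:rec}

\subsection{Distributional recursion}\label{sec:dist}

For independent signals $U,Y$, define the signal $U\star Y$ by
\begin{equation}\label{star}
\E f(U\star Y)=\E\Big[(1+\langle U,Y\rangle)\,f\Big(\frac{U+Y+U\circ Y}{1+\langle U,Y\rangle}\Big)\Big]
\end{equation}
for continuous $f$ on $\Delta$. The integrand is zero where the weight vanishes. With $Z=(1+U)(1+Y)$, it equals $\pi(Z)f(Z/\pi(Z)-1)$, a continuous function of $Z\ge0$.

This is Bayes' rule for two observations that are independent given the root. Their likelihood ratios $1+U$ and $1+Y$ multiply, and $\pi(Z)$ is the density of their joint law with respect to the product of the marginals. The depth-$(n+1)$ states below one child of the root have likelihood ratio distributed as $1+\M X_n$. Therefore
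\[
X_{n+1}=\cR X_n,\qquad\text{where}\quad \cR X=(\M X)^{\star d}.
\]
The map $\cR$ is weakly continuous, so $\cR X_\infty=X_\infty$.

The next lemma is an instance of the comparison of experiments of \citet{Bl}.

\begin{lemma}\label{lem:comp}
\begin{enumerate}[(a)]
\item Let $\cF$ be a nonempty family of signals. Suppose that for each $X\in\cF$ there is $\gamma\in(0,1]$ with $\gamma\cR X\in\cF$. Then $m_2(X_\infty)\ge\inf_{\cF}m_2$.
\item If two channels have the same $\pi$ and $\M'|_V=\gamma\M|_V$ with $0\le\gamma\le1$, then $m_2(X_\infty')\le m_2(X_\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X\preceq X'$ if $\E f(X)\le\E f(X')$ for all continuous convex $f$ on $\Delta$. Jensen's inequality gives $\gamma X\preceq X$. Also $X\preceq X_0$ for every signal $X$: a point $u\in\Delta$ is the barycentre of the vertices with weights $\pi_i(1+u(i))$, and these weights average to $\pi_i$.

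The linear map $\M$ preserves $\preceq$. For convex $f$, the perspective $Z\mapsto\pi(Z)f(Z/\pi(Z)-1)$ is convex, so the integrand in \eqref{star} is convex in each argument. Hence $\star$ and $\cR$ preserve $\preceq$.

In (a), choose $W_0\in\cF$ and $W_{n+1}=\gamma_n\cR W_n\in\cF$. Induction gives $W_n\preceq X_n$. In (b), induction gives $X_n'\preceq X_n$.
\end{proof}

\subsection{Moment recursion}

As in \citet{BCMR} and \citet{OAb}, we merge the subtrees one at a time. For $u,y\in\Delta$ write $s=\langle u,y\rangle$ and $w=u\circ y$.

\begin{lemma}\label{lem:two}
Let $f$ be a homogeneous polynomial on $V$ of degree $2\le p\le6$, with coefficients $O(1)$, and let $4\le r\le7$. Let $F_{kl}$ be the part of degree $k$ in $u$ and degree $l$ in $y$ of the Taylor series of
\[
F(u,y)=(1+s)^{1-p}f(u+y+w).
\]
Then, for independent signals $U,Y$,
\begin{align*}
\E f(U\star Y)={}&\E f(U)+\E f(Y)+\sum_{k,l\ge2,\ k+l<r}\E F_{kl}(U,Y)\\
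&+O\big(m_2(U)m_{r-2}(Y)+m_{r-2}(U)m_2(Y)\big).
\end{align*}
Moreover $F_{kl}=0$ when $k+l<p$.
\end{lemma}

\begin{proof}
The function $F$ is the integrand in \eqref{star}, so it is bounded on $\Delta^2$. Replace $(1+s)^{1-p}$ by its Taylor polynomial of degree $r-1$, and call the resulting polynomial $G$. Then $F-G=O(|s|^r)$, by Taylor's theorem if $|s|\le\frac12$ and by boundedness otherwise.

The terms of $G$ free of $y$ sum to $f(u)$, and those free of $u$ sum to $f(y)$. Terms of degree one in $u$ or in $y$ have mean zero. Since $\Delta$ is bounded, $|s|^r$ and all terms with $k,l\ge2$ and $k+l\ge r$ are $O(|u|^2|y|^{r-2}+|u|^{r-2}|y|^2)$. The last claim follows from the homogeneity of $f$.
\end{proof}

Given a signal $X$, we put $Y=\M X$ and $U_j=Y^{\star j}$ for $0\le j\le d$. Thus $U_0=0$ and $U_d=\cR X$. By \eqref{standing},
\begin{equation}\label{edge}
m_k(Y)\le d^{-k/2}m_k(X),\qquad |\Xi(Y)|\le d^{-3/2}|\Xi(X)| .
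\end{equation}

\begin{lemma}\label{lem:mom}
There is an absolute constant $C_1\ge9$ such that, if $m_2(X)\le3x$ and $j\le d$, then
\begin{align*}
m_2(U_j)&\le C_1x, & |\Xi(U_j)|&\le2^{-1/2}|\Xi(X)|+C_1x^2,\\
m_4(U_j)&\le\tfrac12m_4(X)+C_1x^2, & m_6(U_j)&\le\tfrac14m_6(X)+C_1x\big(m_4(X)+x^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Lemma \ref{lem:two} with $r=4$ gives $m_2(U_{j+1})\le(1+O(1/d))m_2(U_j)+3x/d$, which proves the first bound. It then shows that the increments of $\Xi(U_j)$ and $m_4(U_j)$ are $\Xi(Y)+O(x^2/d)$ and $m_4(Y)+O(x^2/d)$. Summing and using \eqref{edge} proves the next two bounds. With $r=6$, the increments of $m_6(U_j)$ are $m_6(Y)+O(x(m_4(X)+x^2)/d)$, which proves the last one.
\end{proof}

For $0<x\le3$, call $X$ \emph{$x$-regular} if
\[
m_2(X)\le3x,\qquad|\Xi(X)|\le4C_1x^2,\qquad m_4(X)\le2C_1x^2,\qquad m_6(X)\le4C_1^2x^3 .
\]
Substituting these bounds in Lemma \ref{lem:mom} gives (a) below. Solving its inequalities with $U_d=X$ gives (b).

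\begin{lemma}\label{lem:reg}
\begin{enumerate}[(a)]
\item If $X$ is $x$-regular, $0<\gamma\le1$ and $m_2(\gamma\cR X)\le3x$, then $\gamma\cR X$ is $x$-regular.
\item If $\cR X=X$ and $m_2(X)=3x>0$, then $X$ is $x$-regular.
\end{enumerate}
\end{lemma}

\subsection{Main expansions}

\begin{lemma}\label{lem:second}
Let $X$ be $x$-regular and put $\widetilde\Sigma=S\Sigma(X)S$. Then $\Sigma(U_j)=j\Sigma(Y)+O(x^2)$, and
\begin{equation}\label{second}
\Sigma(\cR X)=\widetilde\Sigma+bQ(\widetilde\Sigma,\widetilde\Sigma)+O(x^3).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:two} with $r=6$ to the entries of $f(u)=u\otimes u$. Here $F_{22}=w\otimes w-s(u\otimes y+y\otimes u)$, whose mean is $Q(\Sigma(U),\Sigma(Y))$. The mean of $F_{32}$ is bilinear in $\Xi(U)$ and $\Sigma(Y)$, and similarly for $F_{23}$. Regularity, \eqref{edge} and Lemma \ref{lem:mom} therefore give
\[
\Sigma(U_{j+1})=\Sigma(U_j)+\Sigma(Y)+Q(\Sigma(U_j),\Sigma(Y))+O(x^3/d).
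\]
The $Q$ term is $O(x^2/d)$, which proves the first claim. Insert that claim in the $Q$ term, sum over $j<d$, and use $\Sigma(Y)=\widetilde\Sigma/d$.
\end{proof}

The next order involves two higher moments. We track them through
\[
\omega_x(X)=\Big|\frac{\alpha(X)}{x^2}-18(1+\ell)\Big|+\Big|\frac{m_4(X)}{x^2}-15\Big| .
\]

\begin{proposition}\label{prop:exp}
Let $X$ be $x$-regular, with $\Sigma(X)=x(I+B)$ and $\tr B=0$. Put $\eta=\eps+|B|+g+\sqrt x$. Then
\begin{align}
\Sigma(\cR X)&=x(I+B)-2bx^2H(B-B_*)+O\big(gx+x^2(\eps^2+|B|^2)+x^3\big),\label{eB}\\
\omega_x(\cR X)&\le2^{-1/2}\omega_x(X)+O(\eta),\label{eomega}\\
\frac{m_2(\cR X)}{3x}&=1-g+\frac b3xq(B)-hx^2+O\big(\eta g+(\eta+\omega_x(X))x^2\big).\label{ex}
\end{align}
\end{proposition}

\begin{proof}
Note that $|B|\le\sqrt6$, because $I+B\ge0$. Equation \eqref{eB} follows from \eqref{second} and Lemma \ref{lem:alg}(a). Put $z=x/d$. Lemma \ref{lem:second}, regularity and $S=I+O(g)$ give
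\begin{equation}\label{iso}
\begin{aligned}
\Sigma(Y)&=zI+O(\eta z),&\Sigma(U_j)&=jzI+O(\eta x),\\
\alpha(Y)&=\ell^3\big(\alpha(X)+O(gx^2)\big),\quad& m_4(Y)&=\ell^4\big(m_4(X)+O(gx^2)\big).
\end{aligned}
\end{equation}
For $k=3,5$, the Cauchy-Schwarz inequality gives $m_k(U_j)=O(x^{k/2})$ and $m_k(Y)=O(x^{k/2}/d)$.

\emph{Third and fourth moments.} Use Lemma \ref{lem:two} with $r=5$. For $f(u)=\pi(u^3)$ we have $F_{22}=6\pi(uyw)=6|w|^2$. For $f(u)=|u|^4$ we have $F_{22}=2|u|^2|y|^2+4s^2$. By \eqref{iso} and $|\Gamma|^2=6+O(\eps)$, their means at $(U_j,Y)$ are $36jz^2$ and $30jz^2$, up to $O(\eta x^2/d)$. Summing,
\begin{equation}\label{am}
\begin{aligned}
\alpha(U_j)&=j\alpha(Y)+36\tbinom j2z^2+O(\eta x^2),\\
m_4(U_j)&=jm_4(Y)+30\tbinom j2z^2+O(\eta x^2).
\end{aligned}
\end{equation}
At $j=d$ the main terms are $\ell\alpha(X)+36bx^2$ and $\ell^2m_4(X)+30bx^2$. Since $36b=18(1+\ell)(1-\ell)$ and $30b=15(1-\ell^2)$, this proves \eqref{eomega}.

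\emph{Second moment.} Use Lemma \ref{lem:two} with $r=7$ and $f(u)=|u|^2$, for which
\[
F=\frac{|u|^2+|y|^2+2s+2\langle u,w\rangle+2\langle y,w\rangle+|w|^2}{1+s}.
\]
The relevant terms are
\[
F_{22}=|w|^2-2s^2,\quad F_{32}=-2s\langle u\circ u,y\rangle,\quad F_{42}=s^2|u|^2,\quad F_{33}=2s^3-s|w|^2,
\]
and the mirror images $F_{23},F_{24}$. We evaluate their means at $(U_j,Y)$ up to $O(\eta x^3/d)$, which also bounds the remainder in Lemma \ref{lem:two}.
\begin{itemize}
\item The mean of $F_{22}$ is $\tr Q(\Sigma(U_j),\Sigma(Y))=\langle\Sigma(U_j),Q(I,\Sigma(Y))\rangle$. Since $Q(I,I)=O(\eps)$, we have $Q(I,\Sigma(Y))=O(\eta z)$. By Lemma \ref{lem:second} we may therefore replace $\Sigma(U_j)$ by $j\Sigma(Y)$.
\item By \eqref{iso} and the bounds on $\Xi$, the means of $F_{32}$ and $F_{23}$ are $-2z\alpha(U_j)$ and $-2jz\alpha(Y)$.
\item Likewise, the means of $F_{42}$ and $F_{24}$ are $zm_4(U_j)$ and $jzm_4(Y)$.
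\item The mean of $F_{33}$ is $O(|\Xi(U_j)||\Xi(Y)|)=O(x^4/d)$.
\end{itemize}
Summing over $j<d$ and using \eqref{am}, we obtain
\begin{align*}
m_2(\cR X)={}&\tr\widetilde\Sigma+b\tr Q(\widetilde\Sigma,\widetilde\Sigma)\\
&+d(d-1)z\big(m_4(Y)-2\alpha(Y)\big)-42\tbinom d3z^3+O(\eta x^3).
\end{align*}
Here $\tr\widetilde\Sigma=3x(1-g)+O(g|B|x)$ and $\tr Q(\widetilde\Sigma,\widetilde\Sigma)=x^2q(B)+O(gx^2)$. Up to $O((g+\omega_x(X))x^3)$, the two explicit terms on the second line sum to
\[
(d-1)\Big(15\ell^4-36\ell^3(1+\ell)-\frac{7(d-2)}{d^2}\Big)x^3=-\frac{d-1}{d^2}(7d+7+36d\ell)x^3=-3hx^3 .
\]
Dividing by $3x$ gives \eqref{ex}.
\end{proof}

\section{Concentration analysis}\label{sec:conc}

The expansions help only when the posterior is concentrated near the prior. We first show that $X_\infty$ has this property. For large $d$ we use a Gaussian approximation, as in \citet{Sly}. The inequality that it requires is due to \citet{MSS}, in another normalization. We include a short proof.

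\begin{lemma}\label{lem:gauss}
Let $\xi$ be uniform on the vectors in $\{\pm1\}^3$ with $\xi_1\xi_2\xi_3=1$, and let $N$ be an independent standard Gaussian vector. Then
\[
\psi(t):=\E\Big[\big(\E[\xi_1\mid\sqrt t\,\xi+N]\big)^2\Big]<t\qquad\text{for all }t>0 .
\]
\end{lemma}

\begin{proof}
Let $T_k=\E[\xi_k\mid\sqrt t\,\xi_k+N_k]$, $m(t)=\E T_1^2$ and $n(t)=\E T_1^4$. Given $\xi_1=\xi_2\xi_3$, the first observed coordinate is independent of the other two. The conditional mean of $\xi_1$ given those two is $T_2T_3$. Let $T$ and $W$ be independent, with the laws of $T_1$ and $T_2T_3$. Both are symmetric, so \eqref{star} for two equally likely states gives
\[
\psi=\E\frac{(T+W)^2}{1+TW}=1-\E\frac{(1-T^2)(1-W^2)}{1-T^2W^2}\le1-(1-m)(1-m^2)=m+m^2-m^3 .
\]
Realize $T$ as $\tanh(t\xi_1+\beta_t)$ for a Brownian motion $\beta$. Then $dT=(1-T^2)\,d\widehat\beta$, where $\widehat\beta$ is the innovation Brownian motion. It\^o's formula and Chebyshev's association inequality give
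\[
m'=\E(1-T^2)^2=1-2m+n,\qquad n'=6\,\E\big[T^2(1-T^2)^2\big]\le6mm' .
\]
Hence $n\le3m^2$. Put $k=2m-3m^2$, so that $m'\le1-k$ and $1+k\ge0$. Then
\[
(m+m^2-m^3)'=(1+k)m'\le1-k^2 .
\]
Since $k>0$ for small $t>0$, integration proves the lemma.
\end{proof}

\begin{lemma}\label{lem:small}
For each $\bar x>0$ there are $\delta>0$ and $d_0\ge25$ such that $x_\infty\le\bar x$ whenever $\chi,g\le\delta$ and either $d\ge d_0$ or $\ell>0$.
\end{lemma}

\begin{proof}
Suppose that the claim for large $d$ fails. Then there are channels with $d\to\infty$, $\chi,g\to0$ and $\Sigma(X_\infty)\to\Sigma\ne0$. Let $Y_1,\dots,Y_d$ be independent copies of $\M X_\infty$, and put $Z=\prod_j(1+Y_j)$. The fixed point equation gives
\begin{equation}\label{fixZ}
\Sigma(X_\infty)=\E\big[\pi(Z)\,(Z/\pi(Z)-1)^{\otimes2}\big].
\end{equation}
We have $Y_j=O(d^{-1/2})$ and $d\,\Sigma(Y_j)\to\Sigma$. Let $\xi(i)=(e_1(i),e_2(i),e_3(i))$, computed for uniform $\pi$. These are the four sign vectors of Lemma \ref{lem:gauss}. By the central limit theorem and the law of large numbers, jointly in $i$,
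\[
\log Z(i)=\sum_jY_j(i)-\frac12\sum_jY_j(i)^2+O(d^{-1/2})\ \Longrightarrow\ N\cdot\Sigma^{1/2}\xi(i)-\frac12|\Sigma^{1/2}\xi(i)|^2 .
\]
The limit is the log-likelihood ratio of $\Sigma^{1/2}\xi(i)+N$ against $N$. Also $\E Z(i)^2=(1+O(1/d))^d=O(1)$, and the integrand in \eqref{fixZ} is $O(\pi(Z))$. By uniform integrability, $\Sigma=\Psi(\Sigma)$, where $\Psi(\Sigma)$ is the covariance matrix of $\E[\xi\mid\Sigma^{1/2}\xi+N]$.

Let $t>0$ be the largest eigenvalue of $\Sigma$. One can simulate $\Sigma^{1/2}\xi+N$ from $\sqrt t\,\xi+N$: multiply by $(\Sigma/t)^{1/2}$ and add independent Gaussian noise of covariance $I-\Sigma/t$. Hence $\Psi(\Sigma)\le\Psi(tI)$. Invariance under coordinate permutations and double sign changes gives $\Psi(tI)=\psi(t)I$. So $t\le\psi(t)$, contradicting Lemma \ref{lem:gauss}.

It remains to treat the finitely many $d<d_0$ with $\ell>0$. By Theorem A, there is $n$ with $x_n<\bar x$ for the Jukes-Cantor channel at $\lambda=d^{-1/2}$. For fixed $n$ and $d$, the quantity $x_n$ is continuous in the channel. Thus $x_\infty\le x_n<\bar x$ when $\chi$ and $g$ are small.
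\end{proof}

We can now describe every small fixed point.

\begin{proposition}\label{prop:fix}
There is an absolute constant $\bar x>0$ with the following property. Suppose that $\ell>0$ or $d\ge25$, and that $\chi,g\le\bar x$. If $\cR X=X$ and $x=m_2(X)/3\in(0,\bar x]$, then $\chi>0$ and
\begin{equation}\label{parabola}
h(x-t_*\chi)^2=K\chi^2-g+O(\chi^{5/2}).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:reg}(b), $X$ is $x$-regular. Write $\Sigma(X)=x(I+B)$. Since $S^2\le I$, the trace of \eqref{second} gives
\[
0\le\tr\Sigma(X)-\tr\widetilde\Sigma=bx^2\big(q(B)+O(g+x)\big).
\]
By Lemma \ref{lem:alg}(b), $|B|^2=O(\eps^2+g+x)$. So $\eta=O(\sqrt{\bar x})$ in Proposition \ref{prop:exp}.

Next, \eqref{eomega} gives $\omega_x(X)=O(\eta)$, and \eqref{ex} becomes
\begin{equation}\label{balance}
g+hx^2=\frac b3xq(B)+O\big(\eta(g+x^2)\big).
\end{equation}
Recall that $h$ is bounded below. For small $\bar x$ the error is at most $\frac12(g+hx^2)$, and Lemma \ref{lem:alg}(b) yields
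\[
\tfrac12(g+hx^2)+\tfrac b6x|B|^2=O(\eps^2x).
\]
All terms on the left are nonnegative. Hence $\eps>0$ and
\[
x=O(\eps^2),\qquad |B|=O(\eps),\qquad g=O(\eps^2x),\qquad\eta=O(\eps).
\]
Now \eqref{eB} gives $H(B-B_*)=O(\eps^2)$, so $|B-B_*|=O(\eps^2)$. By Lemma \ref{lem:alg}(c), $q(B)=40\chi+O(\eps^3)$. Thus \eqref{balance} reads $g+hx^2=a\chi x+O(\eps^5)$, and completing the square gives \eqref{parabola}.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

We construct families for Lemma \ref{lem:comp}(a) in three ranges of $\pi$. The first construction gives the sharp constant.

\subsection{Small bias}

\begin{proposition}\label{prop:near}
There are absolute constants $\chi_1,C_2>0$ with the following property. Assume \eqref{standing}, $0<\chi\le\chi_1$ and $t\in[\frac14,125]$. If
\begin{equation}\label{hyp}
g\le(at-ht^2)\chi^2-C_2\chi^{5/2},
\end{equation}
then $x_\infty\ge t\chi$.
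\end{proposition}

\begin{proof}
Put $x=t\chi$. We shall choose an absolute constant $R\ge1$, then $C_2$, and then $\chi_1$, small enough that $R\eps\le1$. Implied constants do not depend on $R$ or $C_2$. Let $\cF$ consist of the $x$-regular signals $X$ with
\[
\Sigma(X)=x(I+B),\qquad\tr B=0,\qquad|B-B_*|\le R\eps^2,\qquad\omega_x(X)\le R\eps .
\]

\emph{The family is not empty.} Let $\xi\in\{\pm1\}^3$ have probabilities $\frac18(1+\nu\xi_1\xi_2\xi_3)$, where $\nu=3(1+\ell)\sqrt{3x/5}$. Let $W=\sqrt{5/3}\sum_k\xi_ke_k$ with probability $3/5$, independently of $\xi$, and let $W=0$ otherwise. Then $\E W=0$, $\Sigma(W)=I$, $m_4(W)=15$ and $m_6(W)=75$. In coordinates, the only nonzero third moment is $\E W_1W_2W_3=3(1+\ell)\sqrt x$.

For small $\eps$, $X=\sqrt x\,(I+B_*)^{1/2}W$ takes values in $\Delta$ and has covariance $x(I+B_*)$. It is $x$-regular because $C_1\ge9$, and \eqref{Gamma} gives $\omega_x(X)=O(\eps)$. So $X\in\cF$ for large $R$.

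\emph{The family is invariant.} Let $X\in\cF$. Then $|B|=O(\eps)$, $g=O(\eps^4)$ and $\eta=O(\eps)$. By \eqref{ex} and Lemma \ref{lem:alg}(c),
\[
\frac{m_2(\cR X)}{3x}=1-g+(at-ht^2)\chi^2+O(R\eps^5).
\]
This ratio is $1+O(\eps^4)$. By \eqref{hyp}, it is at least $1$ if $C_2$ is a large multiple of $R$. Choose $\gamma\le1$ so that $X'=\gamma\cR X$ has $m_2(X')=3x$. Then $\gamma=1-O(\eps^4)$, and $X'$ is $x$-regular by Lemma \ref{lem:reg}(a).

Write $\Sigma(X')=x(I+B')$. Equation \eqref{eB} gives
\[
B'-B_*=(\mathrm{id}-2bxH)(B-B_*)+O(\eps^4).
\]
The operator $H$ is self-adjoint with eigenvalues $1$ and $3$, and $\eps^2/8\le2bx\le1/3$. Together with \eqref{eomega}, this gives
\[
|B'-B_*|\le(1-\eps^2/8)R\eps^2+O(\eps^4),\qquad\omega_x(X')\le2^{-1/2}R\eps+O(\eps).
\]
For large $R$ these bounds are at most $R\eps^2$ and $R\eps$. So $X'\in\cF$, and Lemma \ref{lem:comp}(a) applies.
\end{proof}

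\subsection{Moderate bias}

\begin{lemma}\label{lem:mid}
For each $\chi_2>0$ there is $g_0>0$, independent of $d$, such that the channel \eqref{F81} is reconstructible whenever $\pi_{\min}\ge\frac1{10}$, $\chi\ge\chi_2$ and $1-g_0\le d\lambda^2\le1$.
\end{lemma}

\begin{proof}
By compactness, it suffices to find $g_0$ for a relative neighbourhood of each such $\pi$. On the sphere of symmetric matrices with $|A|^2=3$, consider $\phi(A)=\langle Q(A,A),A\rangle$. Its gradient along the sphere is $3J(A)$, where
\[
J(A)=Q(A,A)-\tfrac13\phi(A)A .
\]
By Lemma \ref{lem:alg}, $\phi(I)=16\chi>0$. By Sard's theorem, $\phi$ has a regular value $\phi_0\in(0,16\chi)$. Since the sphere is compact, there is $\nu>0$ such that, for all distributions near $\pi$,
\[
\phi(I)\ge\phi_0,\qquad\text{and}\qquad|J(A)|\ge\nu\ \text{ whenever }\ |\phi(A)-\phi_0|\le\nu .
\]

Take $x>0$ small in terms of $\phi_0$ and $\nu$, and let $g=1-d\lambda^2\le x^2$. Let $\cF$ consist of the $x$-regular signals with $\Sigma(X)=xA$, $|A|^2=3$ and $\phi(A)\ge\phi_0$. It contains $\sqrt x\sum_k\pm e_k$, with independent fair signs, and $m_2\ge\sqrt3\,x$ on $\cF$.

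For $X\in\cF$, equation \eqref{second} gives $\Sigma(\cR X)=x\big(A+bxQ(A,A)+O(x^2)\big)$. Therefore
\[
|\Sigma(\cR X)|=\sqrt3\,x\big(1+\tfrac13bx\phi(A)+O(x^2)\big)\ge\sqrt3\,x .
\]
Choose $\gamma\le1$ with $\Sigma(\gamma\cR X)=xA'$ and $|A'|^2=3$. As $\tr A'\le3$, the signal $\gamma\cR X$ is $x$-regular. Moreover
\[
A'=A+bxJ(A)+O(x^2),\qquad\phi(A')=\phi(A)+3bx|J(A)|^2+O(x^2).
\]
Either $\phi(A)\ge\phi_0+\nu$ or $|J(A)|\ge\nu$. In both cases $\phi(A')\ge\phi_0$ for small $x$. So Lemma \ref{lem:comp}(a) applies.
\end{proof}

\subsection{Large bias}

The constants in Section \ref{sec:rec} require a lower bound on $\pi_{\min}$, so a rare base needs a separate estimate.

\begin{lemma}\label{lem:rare}
There is an absolute constant $g_1>0$ such that the channel \eqref{F81} is reconstructible whenever $\pi_{\min}\le\frac1{10}$ and $1-g_1\le d\lambda^2\le1$.
\end{lemma}

\begin{proof}
Say $\pi_1\le\frac1{10}$. Merging states $2,3,4$ gives a two-state broadcast process with the same $\lambda$, and it suffices to show that this process is reconstructible. Put $\varrho=\pi_1/(1-\pi_1)\le\frac19$. Identify a point of $\Delta$ with its value $u\in[-1,1/\varrho]$ at state $1$. In this proof $|u|$ denotes the absolute value, and $\mu_p(U)=\E U^p$. With $s=\varrho uy$ and $N=u+y+(1-\varrho)uy$, formula \eqref{star} reads
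\[
\mu_p(U\star Y)=\E F_p(U,Y),\qquad F_p=N^p(1+s)^{1-p}.
\]

For $p=2,3$, let $G_p$ be the sum of the monomials of $N^p(1-(p-1)s)$ that have degree at most one in $u$ or in $y$. Then $\E G_p(U,Y)=\mu_p(U)+\mu_p(Y)$. We claim that, uniformly in $\varrho$,
\begin{equation}\label{bin}
F_p-G_p=O\big((u^2+|u|^3)(y^2+|y|^3)\big).
\end{equation}
We use $\varrho|u|,\varrho|y|\le1$ throughout. If $|s|\le\frac12$, the difference consists of a term $O(|N|^ps^2)$, monomials $u^ky^l$ with $2\le k,l\le3$, and monomials $\varrho u^ky^l$ with $2\le k,l\le4$. Each satisfies the bound. If $|s|>\frac12$, then $|u|,|y|>\frac12$ and $1/\varrho<2|uy|$. We have $|F_p|\le|N|^p$ for $s>0$ and $|F_p|\le\varrho^{-p}$ for $s<0$. So $F_p$ and $G_p$ are both $O(|uy|^3)$, and \eqref{bin} follows.

Call a signal \emph{balanced} if $|\mu_3|\le\mu_2/10$. Since $|u|^3\le u^3+2u^2$ for $u\ge-1$, a balanced signal has $\E(U^2+|U|^3)\le4\mu_2(U)$. For balanced $U$ and $Y$, expanding the inequality $F_2\ge N^2(1-s)$ gives
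\begin{equation}\label{gain}
\begin{aligned}
\mu_2(U\star Y)-\mu_2(U)-\mu_2(Y)&\ge\Big((1-\varrho)^2-2\varrho-\frac{4\varrho}{10}-\frac\varrho{100}\Big)\mu_2(U)\mu_2(Y)\\
&\ge\tfrac12\mu_2(U)\mu_2(Y).
\end{aligned}
\end{equation}

Let $x$ be a small absolute constant, and let $g=1-d\lambda^2\le x^2$. Let $\cF$ be the family of balanced signals with $\mu_2=x$; it contains $\pm\sqrt x$ with a fair sign. For $X\in\cF$ put $Y=\lambda X$, $z=\lambda^2x$ and $U_j=Y^{\star j}$. Then $\mu_2(Y)=z$ and $|\mu_3(Y)|\le z/(10\sqrt2)$.

If $U_0,\dots,U_{j-1}$ are balanced with $\mu_2\le2x$, then \eqref{bin} gives $\mu_p(U_j)=j(\mu_p(Y)+O(xz))$ for $p=2,3$. By induction, every $U_j$ with $j\le d$ is balanced and satisfies $jz/2\le\mu_2(U_j)\le2x$. Summing \eqref{gain},
\[
\mu_2(U_d)\ge dz+\tfrac14\tbinom d2z^2\ge(1-g)x+\tfrac1{16}(1-g)^2x^2\ge x .
\]
Multiplication by $\gamma\in(0,1]$ preserves balance, so Lemma \ref{lem:comp}(a) applies.
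\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
Since $at_*-ht_*^2=K$, part (a) is Proposition \ref{prop:near} with $t=t_*$. For (b), take $\bar x$ from Proposition \ref{prop:fix}, and then $\delta\le\bar x$ and $d_0$ from Lemma \ref{lem:small}. If the model is reconstructible, $X_\infty$ is a fixed point with $0<x_\infty\le\bar x$. Then $\chi>0$, and \eqref{parabola} gives $g<K\chi^2+C\chi^{5/2}$ for a large absolute $C$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
The Kesten-Stigum theorem covers $d\lambda^2>1$. If $d\lambda^2\le1$ and $\pi_{\min}\ge\frac1{10}$, then \eqref{standing} holds with $g=1-d\lambda^2$ and $S=\sqrt{1-g}\,I$. Lemma \ref{lem:comp}(b) gives monotonicity in $|\lambda|$ for each sign.

(a) For $t=\frac14$, every $d$ and either sign,
\[
at-ht^2=\frac{2b}3\Big(5-\frac D{16d}\Big)\ge\frac{11}{24}.
\]
By Proposition \ref{prop:near}, there is an absolute $\chi_2>0$ such that the model is reconstructible when $0<\chi\le\chi_2$ and $g\le\chi^2/3$. Lemmas \ref{lem:mid} and \ref{lem:rare} cover all other non-uniform $\pi$.

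(b) For $0<\chi\le\chi_0$ with $\chi_0$ small, apply Theorem \ref{thm:rev} at the two values $g=K\chi^2\mp C\chi^{5/2}$, and use monotonicity. For $\chi=0$, use Theorem \ref{thm:rev}(b) at $g=0$ and the Kesten-Stigum theorem. The same argument applies to $\lambda_-$ when $d\ge d_0$, since all $\lambda$ near $-d^{-1/2}$ are then allowed in \eqref{F81}. For $\chi>\chi_0$, the bound for $\lambda_+$ holds after enlarging $C$, because $0\le1-d\lambda_+^2\le1$ and $K_d^+\le5$.

(c) Let $\lambda$ approach the threshold from the reconstructible side. By (b), eventually $0<g=K\chi^2+O(\chi^{5/2})$. Lemma \ref{lem:small} and \eqref{parabola} then give $x_\infty=t_*\chi+O(\chi^{5/4})$. The function $x_\infty=\inf_nx_n$ is upper semicontinuous in $\lambda$ and nondecreasing in $|\lambda|$. Hence it is continuous from the reconstructible side, and the estimate holds at the threshold. For small $\chi_0$ it shows that $x_\infty>0$ there.
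\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:T92}]
The nontrivial eigenvalues of the channel are $e^{-v}$ and, twice, $e^{-(1+\kappa)v/2}$. Let $v_0$ be the time at which $d\lambda^2=1$. At that time
\[
g=\begin{cases}\frac23\big(1-d^{(1-\kappa)/2}\big)=(\frac13+o(1))(\kappa-1)\log d,&\kappa\ge1,\\[3pt]
\frac13\big(1-d^{(\kappa-1)/(\kappa+1)}\big)=(\frac16+o(1))(1-\kappa)\log d,&\kappa\le1,\end{cases}
\]
while $K_d^+\chi^2=(1+o(1))\Lambda\log d$. In the first case of the corollary, the inequality in Theorem \ref{thm:rev}(a) is strict at $v_0$. So it also holds for slightly larger $v$.

In the second case we must prove non-reconstruction for all $v\ge v_0$. There is $v_1=v_1(d)$ such that, for $v\ge v_1$, any two rows of $\M$ are within total variation distance $1/(2d)$. An edge-by-edge coupling then leaves at most $2^{-n}$ expected disagreements at depth $n$.

For $v_0\le v\le v_1$, put $\gamma=\sqrt d\,\lambda\le1$. Let $\M'$ fix constants and equal $\gamma^{-1}\M$ on $V$. It is close to the critical Jukes-Cantor matrix, so it is a reversible channel. Its value of $g$ is small and is at least the value at $v_0$, because the ratio of the smaller eigenvalue to the larger one is nonincreasing in $v$. By Theorem \ref{thm:rev}(b), $\M'$ is non-reconstructible. By Lemma \ref{lem:comp}(b), so is $\M$.
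\end{proof}

\end{document}
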